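# The Limits of Weak-to-Strong Generalization for Reward Models: Known vs. Unknown Teacher Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse KL training guarantees that a strong student is no worse than its weak teacher, provided the student class is convex and contains the ground truth. The supporting experiments use Bradley–Terry reward models, whose predictions do not form a convex set, even with unlimited capacity. We determine the best guarantee that any training rule can offer for this class, with a realizable truth, unlimited data, and a pairwise teacher of KL error $\varepsilon$. Forward and reverse losses offer none: their error is unbounded for every $\varepsilon>0$. The optimal worst-case error is $\Theta(\sqrt\varepsilon)$ when $\varepsilon$ is known, and $\Theta(1/\log(1/\varepsilon))$ when it is not. If the reverse KL disagreement is at most $d$ and $\Lambda=\log(e\varepsilon/d)$, the optimum is $\varepsilon+\Theta(\min\{\sqrt{\varepsilon/\Lambda},1/\Lambda\})$. It is asymptotic to $\pi\sqrt{\varepsilon/(3\Lambda)}$ for $1\ll\Lambda\ll1/\varepsilon$. All these rates are attained by reverse KL followed by one isotonic regression per prompt.

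## 1 Introduction

Weak-to-strong generalization (W2SG) occurs when a strong model trained on a weak model's predictions outperforms that model (Burns et al., 2023). Yao et al. (2025a) argue that reverse KL is the right loss for this task. If the student class is convex and contains the truth $F^\star$, their Theorem 2 shows that the reverse KL student $F_{sw}$ of any teacher $F_w$ satisfies

$$\mathrm{KL}(F^\star,F_{sw})\le \mathrm{KL}(F^\star,F_w)-\mathrm{KL}(F_{sw},F_w).\tag{1}$$

They interpret this as a guarantee for last-layer fine-tuning, and test it on reward models, which output the sigmoid of a reward difference.

However, (1) needs convexity of the predicted probabilities, and an average of reward models is generally not a reward model. A better representation does not remove this obstacle. Passing to mixtures does, but gives up the scalar reward that the model was trained to supply. We therefore ask: *How much of (1) can any training rule preserve when the student must be a reward model?*

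We answer this question with matching upper and lower bounds.

| Student | Worst-case error for teacher error $\varepsilon$ | Source |
|---|---|---|
| Convex class, reverse KL | at most $\varepsilon$ | Inequality (1) |
| Reward model, forward or reverse loss | unbounded | Proposition 1 |
| Reward model, best rule, $\varepsilon$ known | $\Theta(\sqrt\varepsilon)$ | Theorem 2 |
| Reward model, best rule, $\varepsilon$ unknown | $\Theta(1/\log(1/\varepsilon))$ | Theorem 3 |

The obstruction is that reward differences add up along a ranking. To order many responses with error $1/R$, a student must spread its rewards over a range of order $R$. A response that belongs at the opposite end then costs about $R$ per comparison. A pairwise teacher can instead hold the same confidence on every pair. Our lower bounds quantify this conflict, and our upper bounds show that it accounts for the entire worst-case rate.

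## 2 Related Work

**Weak-to-Strong Generalization.** Charikar et al. (2024) proved the squared-loss form of (1). Mulgund and Pabbaraju (2025), concurrently with Yao et al. (2025a), proved it for Bregman divergences. They observed that logistic heads are not convex, and recovered (1) up to $O(k^{-1/2})$ for mixtures of $k$ suitably regularized heads. Xu et al. (2026) remove convexity at the cost of a residual measuring the distance to a posterior mean teacher. Yao et al. (2025b) extend square-root disagreement bounds to $f$-divergences. These results give sufficient conditions for a guarantee. To our knowledge, the best guarantee over all training rules for a single reward model has not been determined.

**Reward Models and Rankings.** Siththaranjan et al. (2024) show that misspecified Bradley–Terry fitting follows the Borda count. Shen et al. (2025) prove that one reward model has irreducible error when the truth is a diverse mixture. Our lower bounds hold when the truth is itself one reward model. For misranking loss, a pairwise predictor can be converted into a ranking at a constant-factor cost (Balcan et al., 2008; Ailon and Mohri, 2008). Theorem 2 rules out the analogous reduction for KL error. Gaps between proper and improper logistic prediction are known at finite sample sizes (Hazan et al., 2014; Foster et al., 2018), whereas ours persists with unlimited data.

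We use two existing ideas. Our compression map is a weighted form of the soft rank operator of Blondel et al. (2020). Its analysis extends one side of Daniels' (1950) inequality between Kendall's and Spearman's rank correlations.

## 3 Preliminaries

### 3.1 Reward Modeling

A data distribution $\mathcal P$ draws a prompt $x$ and then two independent responses $y,y'\sim\mu_x$. All spaces are finite and all distributions have full support. A *preference model* $F$ assigns probabilities $F(y\succ y'\mid x)\in(0,1)$, with $F(y\succ y'\mid x)+F(y'\succ y\mid x)=1$.

We write $\mathrm{KL}(F,G)$ and $\mathrm{CE}(F,G)$ for binary KL divergence and cross-entropy averaged over $\mathcal P$. Logarithms are natural, $\sigma$ is the sigmoid, and $\ell(z)=\log(1+e^{-z})$. Note that $\int_0^\infty\ell=\pi^2/12$.

**Definition 1 (Reward model).** A reward $r$ defines the preference model
$$F_r(y\succ y'\mid x)=\sigma\big(r(x,y)-r(x,y')\big).$$

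### 3.2 Weak-to-Strong Generalization

As in (1), the teacher $F_w$ is arbitrary. The forward losses are $\mathrm{KL}(F_w,F_r)$ and $\mathrm{CE}(F_w,F_r)$. The reverse losses exchange the arguments.

A *training rule* is any map from $(\mathcal P,F_w)$ to a reward. The teacher has *disagreement at most $d$* if $\mathrm{KL}(F_{r_0},F_w)\le d$ for some reward $r_0$. Unlike the teacher's error, the disagreement can be measured without true labels.

**Definition 2 (Optimal error).** For $0<d\le\varepsilon$, let
$$\mathcal E(\varepsilon,d)=\sup_{\mathcal P,F_w}\ \inf_r\ \sup_{r^\star:\ \mathrm{KL}(F_{r^\star},F_w)\le\varepsilon}\mathrm{KL}(F_{r^\star},F_r),$$
where $F_w$ ranges over teachers with disagreement at most $d$.

Taking $d=\varepsilon$ adds no assumption, since $r^\star$ can serve as $r_0$. For a convex class, (1) bounds the corresponding quantity by $\varepsilon$.

## 4 Theoretical Analysis: Optimal Guarantees for Reward Models

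Section 4.1 shows that the standard losses fail. Section 4.2 gives a repair, and Section 4.3 proves that its rates are optimal.

### 4.1 Failure of Both Losses

**Proposition 1 (Proved in Appendix A.1).** For every $\varepsilon\in(0,1)$ and $C>0$, there are a distribution, a teacher, a representation $h_s$ with values in $\mathbb R^2$, a truth with reward linear in $h_s$, and a tolerance $\delta>0$ such that
$$\mathrm{KL}(F^\star,F_w)\le\varepsilon,\qquad \mathrm{KL}(F^\star,F_{sw})\ge C.$$
Here $F_{sw}$ is any student within $\delta$ of the infimum of forward KL, reverse KL, forward CE or reverse CE. Training may be over linear heads on $h_s$ or over all rewards.

This does not contradict (1) under its stated convexity assumption. It shows that the last-layer interpretation fails when a sigmoid follows that layer. The teacher in the proof is simply a reward model whose probabilities are clipped to $[\delta,1-\delta]$.

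### 4.2 Generalization Analysis of Compressed Rewards

The students in Proposition 1 spread their rewards too widely. Rescaling would shrink the range, but would also distort small reward differences that are already correct. We instead preserve dense groups of rewards and shrink the gaps between them.

**Definition 3 (Compression).** Fix a reward $r_0$ and $R>0$. For each prompt, sort the responses $y_1,\dots,y_n$ by increasing $r_0$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\mu_i=\mu_x(y_i)$, with midpoints $t_i$. Compute
$$g=\operatorname*{argmin}_{g_1\le\dots\le g_n}\sum_i\mu_i\big(r_0(x,y_i)-Rt_i-g_i\big)^2.$$
The *$R$-compression* of $r_0$ is $r(x,y_i)=r_0(x,y_i)-g_i$.

**Theorem 1 (Proved in Appendix A.2).** Suppose $\mathrm{KL}(F_{r_0},F_w)\le d$ with $0<d<1$, and let $r$ be the $R$-compression of $r_0$.

(i) For every preference model $F^\star$,
$$\mathrm{KL}(F^\star,F_r)\le\mathrm{KL}(F^\star,F_w)+\frac{\pi^2}{6R}+\sqrt{8e^Rd}.$$

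(ii) For every reward model $F^\star$ and every $\kappa\ge1$,
$$\mathrm{KL}(F^\star,F_r)\le(1+\kappa)\,\mathrm{KL}(F^\star,F_w)+\frac{\pi^2}{6R}+26\kappa\,d^{1-2/\kappa}e^{R/(2\kappa)}.$$

**Remark.** Neither bound depends on the number of responses or on a probability floor. The proof of (ii) also covers any truth that is a mixture of rankings, such as a population of annotators.

Lemma 1 of Yao et al. (2025a) bounds the student's excess error by $C_1\sqrt d$ for an arbitrary truth. Its constant is $C_1=(\sqrt2/\gamma)\log(1/\gamma)$, where $\gamma$ is the smallest output probability. Part (i) gives the optimal replacement that is independent of $\gamma$, including the leading constant.

**Proposition 2 (Proved in Appendix A.3).** Let $F_w$ range over teachers with disagreement at most $d$, and $F^\star$ over all preference models. As $d\to0$,
$$\sup_{\mathcal P,F_w}\inf_r\sup_{F^\star}\big[\mathrm{KL}(F^\star,F_r)-\mathrm{KL}(F^\star,F_w)\big]=\frac{\pi^2/6+o(1)}{\log(1/d)}.$$

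### 4.3 Limits of Every Training Rule

From now on the truth is a reward model, so the student has no approximation error.

**Known teacher error.** Our main result gives the dependence on both the teacher's error and its disagreement.

**Theorem 2 (Proved in Appendix A.4).** Let $0<d\le\varepsilon\le1/8$ and $\Lambda=\log(e\varepsilon/d)$. Then
$$\frac1{75}\min\Big\{\sqrt{\frac\varepsilon\Lambda},\frac1\Lambda\Big\}\ \le\ \mathcal E(\varepsilon,d)-\varepsilon\ \le\ 600\min\Big\{\sqrt{\frac\varepsilon\Lambda},\frac1\Lambda\Big\}.$$
In particular, $\mathcal E(\varepsilon,\varepsilon)=\Theta(\sqrt\varepsilon)$. Moreover, if $\Lambda\to\infty$ and $\varepsilon\Lambda\to0$, then
$$\mathcal E(\varepsilon,d)=(1+o(1))\,\pi\sqrt{\frac{\varepsilon}{3\Lambda}}.$$

Thus no loss, regularizer or stopping rule keeps the student within a constant factor of every teacher. A teacher that is nearly a reward model helps very little. Even $d=\varepsilon^{100}$ improves the rate only by a factor of order $\sqrt{\log(1/\varepsilon)}$. An $O(\varepsilon)$ guarantee is possible exactly when $d\le e^{-\Omega(1/\varepsilon)}$.

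**Remark.** The truths in the first lower bound have rewards linear in ten fixed features, while the student may use any reward. The bound therefore applies to both last-layer and full fine-tuning.

**Unknown teacher error.** Theorem 2 chooses $R$ using $\varepsilon$. In superalignment, the true labels needed to measure $\varepsilon$ are unavailable. For a fixed rule, let $\mathrm{err}(\varepsilon)$ be its worst-case error over instances with teacher error at most $\varepsilon$.

**Theorem 3 (Proved in Appendix A.5).**

(i) For every rule and every $\varepsilon_0>0$ with $\mathrm{err}(\varepsilon_0)<\infty$,
$$\liminf_{\varepsilon\to0}\ \mathrm{err}(\varepsilon)\log\frac1\varepsilon\ \ge\ \frac{\pi^2}{12}\cdot\frac{\varepsilon_0}{\mathrm{err}(\varepsilon_0)}.$$

(ii) For $K=1$ and for every $K>3$, some rule satisfies $\mathrm{err}(\varepsilon)\le K\varepsilon+O(1)$ for all $\varepsilon$, together with
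$$\limsup_{\varepsilon\to0}\ \mathrm{err}(\varepsilon)\log\frac1\varepsilon\ \le\ \begin{cases}\pi^2/6,&K=1,\\ \pi^2/(12(K-3)),&K>3.\end{cases}$$

Letting $\varepsilon_0\to\infty$ in (i) shows that a rule with $\mathrm{err}(\varepsilon)\le K\varepsilon+O(1)$ cannot beat the constant $\pi^2/(12K)$. So (ii) is within a factor of two at $K=1$, and is asymptotically exact for large $K$.

The cost of not knowing the teacher's error is exponential. To guarantee student error $\alpha$, a rule that knows $\varepsilon$ needs $\varepsilon$ of order $\alpha^2$. Any fixed rule needs $\varepsilon\le e^{-\Omega(1/\alpha)}$.

**Probability floors.** Finally, we determine what a floor buys.

**Proposition 3 (Proved in Appendix A.6).** Suppose the truth and the teacher have all probabilities in $[\gamma,1-\gamma]$. Minimizing reverse KL over reward models with this floor gives
$$\mathrm{KL}(F^\star,F_{sw})\le4\big(2+\log(1/\gamma)\big)\,\mathrm{KL}(F^\star,F_w).$$
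As $\gamma\to0$, no rule achieves a factor $o(\log(1/\gamma))$.

## 5 Conclusion

The guarantee that a student is no worse than its teacher does not extend to reward models under any training rule. The best replacement has a square-root rate when the teacher's error is known, and a logarithmic rate otherwise. Reverse KL remains useful: its minimizer supplies the reward to compress, and its training loss tells us how far to compress it.

## Limitations

Our results concern worst-case population KL error. They do not address accuracy or sample complexity, and we report no experiments. The lower bounds use pairwise teachers that are not exactly reward models, since an unrestricted student could copy one that is. They also use many responses per prompt. The compression bounds require independent responses, and the compressed reward need not be linear in the original representation. The exact constant in $\mathcal E(\varepsilon,\varepsilon)$ remains open.

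# Appendix

## A Main Proof

We omit the prompt when it is fixed. A *ranking* is the deterministic preference given by a strict total order, with probability $1/2$ on identical responses.

Every ranking is a limit of reward models. For a fixed teacher and student, both errors are continuous in the truth. A ranking that satisfies an error or disagreement constraint strictly may therefore be used in place of a reward model in our lower bounds. We also use $-\log(1-\delta)\le2\delta$ for $0\le\delta\le1/2$.

### A.1 Proof of Proposition 1

*Proof.* Take $\delta$ small, $a=\varepsilon/(4\log(1/\delta))$ and $m=\lceil1/\delta\rceil$. Use one prompt, a response $y_0$ of mass $a$, and responses $y_1,\dots,y_m$ of mass $(1-a)/m$ each. Set $h_s(y_0)=(0,1)$ and $h_s(y_i)=(i/m,0)$. The teacher prefers the larger index with probability $1-\delta$.

The true head is $(M,2M)$, which puts $y_0$ first. As $M\to\infty$, the teacher's error tends to at most $2a\log(1/\delta)+2\delta<\varepsilon$. Fix $M$ large enough that the error is below $\varepsilon$.

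**Every student is close to the teacher.** Identical pairs contribute a constant to each loss, so we omit them. Consider the head $(B,-B)$. As $B\to\infty$, both reverse losses tend to at most $2\delta$.

On a pair with reward gap $z>0$, this head has forward CE equal to $\ell(z)+\delta z$. For $B=\delta^{-1/2}$, its total forward CE is thus at most
$$\frac2m\sum_{k\ge1}\ell(Bk/m)+\ell(B)+2\delta B\le\frac{\pi^2}{6B}+\frac1B+2\delta B\le5\sqrt\delta.$$
Since KL is at most CE, each student $F_r$ in the statement has forward or reverse KL at most $6\sqrt\delta$. Pinsker's inequality gives $\mathbb E|F_r-F_w|\le2\delta^{1/4}$.

Call a distinct pair *bad* if the teacher's favorite has reward advantage at most $1$ under $r$. On such a pair, $|F_r-F_w|\ge1-\delta-\sigma(1)\ge1/5$. Bad pairs therefore have probability at most $10\delta^{1/4}$.

**Every student places $y_0$ far too low.** Let $T=\lceil\delta^{-1/5}\rceil$. Let $\beta_1$ and $\beta_2$ be the masses of the $y_i$, $i\ge1$, with $r(y_i)-r(y_0)$ in $(-\infty,0]$ and in $(0,T]$, respectively. Then
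$$2a\beta_1\le10\delta^{1/4},\qquad \beta_2^2/T-1/m\le10\delta^{1/4}.$$
The second inequality follows by splitting $(0,T]$ into unit intervals and applying Cauchy–Schwarz.

Both masses tend to zero with $\delta$, uniformly over the students considered. So responses of mass at least $1/2$ have reward above $r(y_0)+T$. The truth prefers $y_0$ to each of them with probability at least $1/2$. Hence $\mathrm{KL}(F^\star,F_r)\ge aT/2-\log2$, which tends to infinity as $\delta\to0$. ∎

### A.2 Proof of Theorem 1

**Proof sketch.** Logistic loss splits into a cost for limited confidence and a cost for wrong comparisons. Lemma 1 bounds the increase in the first by $\pi^2/(6R)$. Lemma 2 shows that, beyond a fixed margin, confident mistakes cost at most $R/2$ on average. The teacher's error then controls how often such mistakes occur.

**Lemma 1.** On each prompt, the $R$-compression $r$ of $r_0$ satisfies:

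(a) if $r_0(y)\ge r_0(y')$, then $0\le r(y)-r(y')\le r_0(y)-r_0(y')$;

(b) $\mathbb E\,\varphi(r(y))\le\int_0^1\varphi(Rt)\,dt$ for every convex $\varphi$, and in particular $r\in[0,R]$;

(c) $\mathbb E\big[\ell(|r(y)-r(y')|)-\ell(|r_0(y)-r_0(y')|)\big]\le\pi^2/(6R)$.

*Proof.* Write $r_i=r(y_i)$. A *block* is a maximal interval of indices on which $g$ is constant. Small shifts of $g$ on a whole block, and small decreases on an initial segment of a block, preserve monotonicity. By optimality, the partial sums of $\mu_i(r_i-Rt_i)$ within each block are nonnegative, and their total is zero.

Thus $r_i\ge Rt_i$ at the first index of a block and $r_i\le Rt_i$ at the last. So $r$ increases from one block to the next. Within a block, it equals $r_0$ minus a constant. Hence both $r$ and $g=r_0-r$ are nondecreasing, which gives (a).

Let $\varphi$ be convex, with nondecreasing right derivative $\varphi'$. On a block $B$, summation by parts gives $\sum_{i\in B}\mu_i\varphi'(r_i)(r_i-Rt_i)\le0$. By convexity and then Jensen's inequality,
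$$\sum_{i\in B}\mu_i\varphi(r_i)\le\sum_{i\in B}\mu_i\varphi(Rt_i)\le\int_{\bigcup_{i\in B}I_i}\varphi(Rt)\,dt.\tag{2}$$
Summing over blocks proves (b). Taking $\varphi$ to be the distance to $[0,R]$ gives the range.

Pairs within one block contribute zero to (c). For pairs in different blocks, drop the negative term and apply (2) to each argument of $\ell(r_j-r_i)$. The total is at most
$$2\iint_{0<s<t<1}\ell(R(t-s))\,ds\,dt\le\frac2R\int_0^\infty\ell=\frac{\pi^2}{6R}.\qquad∎$$

**Lemma 2 (Daniels' inequality with a margin).** Let $r$ satisfy Lemma 1(b), let $\succ$ be a ranking, and let $h>0$. Let $E$ be the set of pairs $e=(y,y')$ with $y\succ y'$ and $r(y')-r(y)\ge h$. Put $\mu(e)=\mu(y)\mu(y')$. Then
$$\sum_{e\in E}\mu(e)\big(r(y')-r(y)-2h\big)_+\le\frac R2\sum_{e\in E}\mu(e).$$

*Proof.* Say that $e$ *covers* $\xi\in\mathbb R$ if $r(y)+h\le\xi\le r(y')-h$. Let $\Phi(\xi)$ be the mass of the pairs in $E$ covering $\xi$. The left side equals $\int\Phi$.

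Let $U(\xi)=\mu(r\le\xi)$. The set of points $(U(\xi),\Phi(\xi))$ is finite, and $\Phi=0$ wherever $U\in\{0,1\}$. Let $\psi$ be the least concave majorant of this set on $[0,1]$. It is piecewise linear and vanishes at both ends. It is therefore a nonnegative combination of the functions $T_c(t)=\min\{t(1-c),c(1-t)\}$, $0<c<1$.

Splitting the integral at $Rc$ and using Lemma 1(b),
$$\int T_c(U(\xi))\,d\xi\le\mathbb E\big[(1-c)(Rc-r)_++c(r-Rc)_+\big]\le\frac{Rc(1-c)}2=R\int_0^1T_c.$$
Consequently $\int\Phi\le R\int_0^1\psi$. It remains to prove $2\int_0^1\psi\le\sum_E\mu(e)$.

Write the interior vertices of $\psi$ as $(u_j,\Phi(\xi_j))$, where $u_j=U(\xi_j)$ and $\xi_1<\dots<\xi_J$. Set $\xi_0=-\infty$, $\xi_{J+1}=\infty$, $u_0=0$ and $u_{J+1}=1$. If $e$ covers exactly $\xi_i,\dots,\xi_k$ among these points, define the sets of responses
$$A_e=\{\xi_i<r\le\xi_k\},\qquad B_e=\{\xi_{i-1}<r\le\xi_{k+1}\}.$$
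If $e$ covers none, let both be empty. The trapezoid formula and telescoping give
$$2\int_0^1\psi=\sum_{j=1}^J\Phi(\xi_j)(u_{j+1}-u_{j-1})=\sum_{e\in E}\mu(e)\big[\mu(A_e)+\mu(B_e)\big].$$

So it suffices to show $\sum_E\mu(e)\mu(A_e)\le\sum_E\mu(e)\mu(B_e^c)$. We give a mass-preserving injection. Take $e=(y,y')$ and $v\in A_e$. Then $r(v)-r(y)\ge h$ and $r(y')-r(v)\ge h$.

- If $y\succ v$, then $e'=(y,v)\in E$. This pair covers only points below $\xi_k$, so $B_{e'}\subseteq\{r\le\xi_k\}$ and $y'\notin B_{e'}$. Map $(e,v)$ to $(e',y')$.
- Otherwise $v\succ y\succ y'$, so $e'=(v,y')\in E$. This pair covers only points above $\xi_i$, so $B_{e'}\subseteq\{r>\xi_i\}$ and $y\notin B_{e'}$. Map $(e,v)$ to $(e',y)$.

The image consists of the same three responses, so it has the same mass. Sorting them by reward recovers $(e,v)$, so the map is injective. ∎

*Proof of Theorem 1.* An *outcome* is a sample together with a label naming the winning position. For a function $f$ of outcomes, write $\langle f\rangle=\mathbb E_{\mathcal P}\sum_{\text{labels}}f$. Let $p,w,q_0,q$ be the label probabilities under $F^\star,F_w,F_{r_0},F_r$.

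Put $D=(\sqrt w-\sqrt{q_0})^2$. Squared Hellinger distance is at most KL, so $\langle D\rangle\le d$.

Let $z_0$ and $z$ be the winner's reward minus the loser's, under $r_0$ and $r$. For $h>0$, define $\tilde q=\max\{q_0,e^{-h}/2\}$. By Lemma 1(a) and $\ell(|z_0|)\le\log2$,
$$-\log q=\ell(|z|)+(-z)_+,\qquad -\log\tilde q\ge\ell(|z_0|)+\min\{(-z)_+,h\}.$$
Subtracting and applying Lemma 1(c), we obtain
$$\mathrm{KL}(F^\star,F_r)\le\mathrm{KL}(F^\star,F_w)+\frac{\pi^2}{6R}+\Big\langle p\log\frac w{\tilde q}\Big\rangle+\big\langle p\,(-z-h)_+\big\rangle.\tag{3}$$

**Part (i).** Take $h=R$, so that the last term of (3) vanishes. Since $\log t\le2(\sqrt t-1)$, we have $\log(w/\tilde q)\le\sqrt{8e^RD}$. Jensen's inequality and $\langle pD\rangle\le d$ give the result.

**Part (ii).** Take $h=\log(1/d)$, so that $\tilde q\ge d/2$. Let $G=\{z\le-h\}$.

The model $F_{r^\star}$ is the average of the rankings obtained by adding independent standard Gumbel variables to $r^\star$. Averaging Lemma 2 over these rankings and over prompts gives $\langle p(-z-2h)_+\rangle\le\frac R2\langle p\mathbf 1_G\rangle$. Also, $(-z-h)_+\le h\mathbf 1_G+(-z-2h)_+$. The last two terms of (3) therefore sum to at most $\langle pf\rangle$, where
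$$f=\log(w/\tilde q)+(h+R/2)\mathbf 1_G.$$
With $s=1/\kappa\le1$, the Donsker–Varadhan inequality and $\log t\le t-1$ give
$$\langle pf\rangle\le\kappa\,\mathrm{KL}(F^\star,F_w)+\kappa\big(\langle we^{sf}\rangle-1\big).\tag{4}$$

We claim that, pointwise,
$$w(w/\tilde q)^s\le w+s(w-q_0)+9(2/d)^sD.\tag{5}$$
If $w\le4q_0$, concavity of $t^s$ bounds the left side by $w+s(w-q_0)+s(w-q_0)^2/q_0$, and $(w-q_0)^2/q_0\le9D$. If $w>4q_0$, then $w\le4D$, so the left side is at most $4(2/d)^sD$, while $w+s(w-q_0)\ge0$. This proves (5).

On $G$ we have $q_0\le e^{-h}=d$, and at most one label per sample lies in $G$. Since $w\le2q_0+2D$, it follows that $\langle w\mathbf 1_G\rangle\le4d$. Combining this with (5) and $\langle w\rangle=\langle q_0\rangle=1$,
$$\langle we^{sf}\rangle-1\le9d(2/d)^s+4d(2/d)^se^{s(h+R/2)}\le26\,d^{1-2s}e^{sR/2}.$$
Substituting into (4) and (3) completes the proof. ∎

### A.3 Proof of Proposition 2

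Let $N\ge3$ divide $m$. For rewards on $m$ equally likely responses, let $r_{\rm top}$ and $r_{\rm bot}$ be the means of the largest and smallest $m/N$ rewards. Define the *spread* $S=r_{\rm top}-r_{\rm bot}$.

**Lemma 3.** For every ranking $F$ of these responses,
$$\mathrm{KL}(F,F_r)\ge\Big(1-\frac2N\Big)^2\frac{\pi^2}{6(S+6)}-\frac1m.$$

*Proof.* A distinct pair costs at least $\ell(|r(y)-r(y')|)$. Charging identical pairs in the same way adds less than $1/m$.

Discard the top and bottom groups, and let $Q$ be the quantile function on $[0,1]$ of the remaining rewards. Its oscillation is at most $S$, so
$$\int_0^{1-\tau}\big(Q(u+\tau)-Q(u)\big)\,du=\int_{1-\tau}^1Q-\int_0^\tau Q\le\tau S.$$
By Jensen's inequality and the substitution $v=\tau/(1-\tau)$, the mean charge on the remaining pairs is
$$2\int_0^1\!\!\int_0^{1-\tau}\ell\big(Q(u+\tau)-Q(u)\big)\,du\,d\tau\ge2\int_0^\infty\frac{\ell(Sv)}{(1+v)^3}\,dv.$$
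On $[0,\infty)$ we have $(\log\ell)'\le-1/2$. Hence $\ell(Sv)(1+v)^{-3}\ge\ell(Sv)e^{-3v}\ge\ell((S+6)v)$, and the right side is at least $\pi^2/(6(S+6))$. The remaining pairs have probability $(1-2/N)^2$. ∎

*Proof of Proposition 2.* The upper bound is Theorem 1(i) with $R=\log(1/d)-4\log\log(1/d)$.

For the lower bound, fix $N$, and take $\delta=d/3$ and $m\ge1/d$ equally likely responses. Let the teacher follow a ranking $F^0$ with probability $1-\delta$. Then $\mathrm{KL}(F^0,F_w)\le2\delta<d$. Consider any student, with spread $S$.

If $S\le\log(1/\delta)+1$, take $F^\star=F^0$. By Lemma 3, the excess error is at least $((1-2/N)^2\pi^2/6-o(1))/\log(1/d)$.

Otherwise, let $F^\star$ prefer the student's bottom group to its top group with probability tending to one, and equal the teacher elsewhere. The limiting excess is at least $(2/N^2)(S-\log(1/\delta))\ge2/N^2$, which is larger for small $d$. Let $d\to0$ and then $N\to\infty$. ∎

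### A.4 Proof of Theorem 2

**The construction.** Let $N\ge3$ divide $m$. Choose $a>0$ with $b=1-2Na>0$, and $0<\delta_0\le\delta\le1/2$. Use $m$ *ordinary* responses of mass $b/m$ each, and responses $u_1,\dots,u_N,v_1,\dots,v_N$ of mass $a$ each.

Let $F^0$ be a ranking with every $u_j$ below the ordinary responses and every $v_j$ above them. For $1\le j\le N$, obtain $F^j$ by exchanging $u_j$ and $v_j$. The teacher follows $F^0$ with probability $1-\delta_0$ on distinct ordinary pairs, and with probability $1-\delta$ on all other distinct pairs. Then
$$\mathrm{KL}(F^0,F_w)\le8Na\delta+2\delta_0,\qquad \mathrm{KL}(F^j,F_w)\le4a\log\frac1\delta+8Na\delta+2\delta_0.\tag{6}$$

**Lemma 4.** Let $r$ have spread $S$ on the ordinary responses, and put $c=b^2(1-2/N)^2\pi^2/6$. Then
$$\mathrm{KL}(F^0,F_r)\ge\frac c{S+6}-\frac1m,\qquad \frac1N\sum_{j=1}^N\mathrm{KL}(F^j,F_r)\ge\frac c{S+6}+2abS-\frac1m.$$

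*Proof.* Lemma 3 bounds the contribution of ordinary pairs in both inequalities.

Let $\bar r$ be the mean ordinary reward, and fix $v_i$, with reward $\rho$. It beats all ordinary responses in $N-1$ of the rankings $F^1,\dots,F^N$, and loses to all of them in the other. Since $\ell(t)\ge(-t)_+$, its average loss against a uniform ordinary response is at least
$$\Big(1-\frac1N\Big)\mathbb E(r-\rho)_++\frac1N\mathbb E(\rho-r)_+\ge\mathbb E\Big[(r-\rho)\Big(\mathbf 1_{\rm top}-\frac1N\Big)\Big]=\frac{r_{\rm top}-\bar r}N.$$
Symmetrically, each $u_i$ incurs at least $(\bar r-r_{\rm bot})/N$. Each of these $2N$ responses meets an ordinary one with probability $2ab$. Their total contribution is at least $2abS$. ∎

By the AM–GM inequality, every reward $r$ satisfies
$$\frac1N\sum_{j=1}^N\mathrm{KL}(F^j,F_r)\ge2\pi\Big(1-\frac2N\Big)b^{3/2}\sqrt{\frac a3}-12a-\frac1m.\tag{7}$$

*Proof of Theorem 2.* In both lower bounds, take $\delta=e^{-\Lambda}=d/(e\varepsilon)$, take $\delta_0$ sufficiently small, and let $m\to\infty$.

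**General lower bound.** Set $N=4$ and $a=\frac1{900}\min\{\varepsilon/\Lambda,1/\Lambda^2\}$. Use two equally likely prompts, with the construction on the first. By (6), this prompt contributes at most $16a\delta+\delta_0<d$ to the teacher's error against $F^0$. Against $F^j$ it contributes at most $2a\Lambda+16a/e+\delta_0<8a\Lambda$.

The second prompt has two equally likely responses and teacher probability $1/2$. It adds nothing to the disagreement. Let its true reward difference be $+t$ or $-t$, where $t$ makes its contribution to the teacher's error exactly $\varepsilon-8a\Lambda$. This is possible because $0<\varepsilon-8a\Lambda<(\log2)/4$. Averaged over the two signs, no prediction does better than $1/2$.

All eight resulting truths have teacher error below $\varepsilon$. Using (7), $b\ge0.99$ and $\Lambda\sqrt a\le1/30$, we get
$$\mathcal E(\varepsilon,d)\ge\varepsilon-8a\Lambda+0.89\sqrt a-6a\ge\varepsilon+\Big(0.89-\frac{14}{30}\Big)\sqrt a\ge\varepsilon+0.4\sqrt a.$$
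This is the claimed bound.

**Asymptotic lower bound.** Use one prompt, fix $N$, and set $a=(1-1/N)\varepsilon/(4\Lambda)$. For large $\Lambda$, we have $8Na\delta\le2Nd/(e\Lambda)<d/N$. By (6), the disagreement is below $d$, and the teacher's error against each $F^j$ is below $\varepsilon$. Since $a\to0$, (7) gives
$$\mathcal E(\varepsilon,d)\ge(1-o(1))\Big(1-\frac2N\Big)\sqrt{1-\frac1N}\ \pi\sqrt{\frac\varepsilon{3\Lambda}}.$$
Now let $N\to\infty$.

**Upper bounds.** Since $d\le e^{-\Lambda}$, Theorem 1(i) with $R=\Lambda/2$ gives
$$\mathcal E(\varepsilon,d)-\varepsilon\le\frac{\pi^2}{3\Lambda}+\sqrt8\,e^{-\Lambda/4}\le\frac8\Lambda.$$
This settles the case $\varepsilon\Lambda\ge1$.

For $\varepsilon\Lambda\le1$, apply Theorem 1(ii) with $\kappa=c_0/\sqrt{\varepsilon\Lambda}$ and $R=2\theta\kappa\Lambda$, for constants $c_0,\theta$ chosen below. Since $\log(1/d)\le\Lambda+\log(1/\varepsilon)$ and $\Lambda\ge1$,
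$$\frac2\kappa\log\frac1d\le\eta\Lambda,\qquad\text{where }\ \eta=\frac2{c_0}\Big(\sqrt{\varepsilon\Lambda}+\sqrt\varepsilon\log\frac1\varepsilon\Big).$$
Whenever $\kappa\ge1$, it follows that
$$\mathcal E(\varepsilon,d)-\varepsilon\le\Big(c_0+\frac{\pi^2}{12\theta c_0}+26e\,c_0\,e^{-(1-\theta-\eta)\Lambda}\Big)\sqrt{\frac\varepsilon\Lambda}.$$
With $c_0=8$ and $\theta=1/2$, we have $\eta\le1/2$, and the bracket is below $600$.

In the asymptotic regime, take $c_0=\pi/\sqrt{12}$ and fix $\theta\in(0,1)$. Then $\kappa\to\infty$, $\eta\to0$ and $\varepsilon=o(\sqrt{\varepsilon/\Lambda})$. The bracket tends to $(1+1/\theta)\pi/\sqrt{12}$. Letting $\theta\to1$ gives $\pi/\sqrt3$. ∎

### A.5 Proof of Theorem 3

**Proof sketch.** One teacher has error below $\varepsilon$ against $F^0$, and below $\varepsilon_0$ against each $F^j$. A rule must return the same student in all these cases. The truths $F^j$ cap its spread, which forces an error against $F^0$.

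*Proof of (i).* Fix $N$ and use the construction of Appendix A.4 with
$$\delta=\delta_0=\varepsilon/7,\qquad a=\frac{(1-1/N)\varepsilon_0}{4\log(1/\delta)},\qquad m\ge1/\varepsilon.$$
For small $\varepsilon$, (6) gives $\mathrm{KL}(F^0,F_w)<\varepsilon$ and $\mathrm{KL}(F^j,F_w)<\varepsilon_0$.

Let $S$ be the spread of the rule's output. By Lemma 4, $\mathrm{err}(\varepsilon_0)\ge2abS-\varepsilon$. Since $b\to1$, and $\mathrm{err}(\varepsilon_0)>0$ by Theorem 2,
$$S\le(2+o(1))\,\frac{\mathrm{err}(\varepsilon_0)}{(1-1/N)\varepsilon_0}\log\frac1\varepsilon.$$
Lemma 4 also gives $\mathrm{err}(\varepsilon)\ge c/(S+6)-\varepsilon$. Let $\varepsilon\to0$ and then $N\to\infty$. ∎

*Proof of (ii).* The rule computes $d=2\inf_r\mathrm{KL}(F_r,F_w)$. Realizability gives $d\le2\varepsilon$.

If $d=0$, the teacher's logits are a limit of reward differences, and hence are reward differences. The rule returns the teacher. If $d$ exceeds a sufficiently small constant depending on $K$, it returns $r=0$, whose error is at most $\log2$.

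Otherwise it compresses some $r_0$ with $\mathrm{KL}(F_{r_0},F_w)\le d$. Writing $L=\log(1/d)$, it uses
$$R=L-4\log L\quad(K=1),\qquad R=2(K-3)L-4(K-1)\log L\quad(K>3).$$
Apply Theorem 1(i) in the first case, and Theorem 1(ii) with $\kappa=K-1$ in the second. Both bound the error by $K\varepsilon+\pi^2/(6R)+O_K(L^{-2})$. The two claims follow, since $R$ is bounded away from zero and $L\ge\log(1/(2\varepsilon))$. ∎

### A.6 Proof of Proposition 3

*Proof.* **Upper bound.** Optimality gives $\mathrm{KL}(F_{sw},F_w)\le\mathrm{KL}(F^\star,F_w)$. Let $p,q$ be the label probabilities of the truth and the student. In the notation of Appendix A.2, the triangle inequality for Hellinger distance gives $\langle(\sqrt p-\sqrt q)^2\rangle\le4\,\mathrm{KL}(F^\star,F_w)$.

Now apply the following inequality with $V=1/\gamma$ (Birgé and Massart, 1998, Lemma 5): if $p/q\le V$, then $\sum p\log(p/q)\le(2+\log V)\sum(\sqrt p-\sqrt q)^2$.

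**Lower bound.** Let $M=\log((1-\gamma)/\gamma)$ be large, and put $a=M^{-2}$. Use one response $y_0$ of mass $a$, and $m\ge M$ ordinary responses of equal mass with true rewards $Mi/m$. The two truths give $y_0$ reward $0$ or $M$.

The teacher is exact on ordinary pairs and predicts $1/2$ on pairs containing $y_0$. All three models respect the floor, and the teacher's error is at most $2/M^2$ under either truth. Fix any reward $r$, and put $T=\lfloor M/48\rfloor$.

*Case 1: at least half of the ordinary rewards lie within $T$ of $r(y_0)$.* Split this range into $2T$ unit intervals. By Cauchy–Schwarz, a uniform ordinary pair has student gap at most $1$ with probability at least $1/(8T)\ge6/M$. Its true gap is at most $2$ with probability at most $5/M$. So with probability at least $1/M$, the two predictions differ by at least $\sigma(2)-\sigma(1)>1/7$. Pinsker's inequality gives error $\Omega(1/M)$.

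*Case 2: more than half lie farther away.* On pairs containing $y_0$, the average of the two truths gives each label probability at least $1/4$. The student's average error is therefore at least $a(1-a)(T/4-\log2)=\Omega(1/M)$.

In both cases, some truth makes the student's error $\Omega(M)$ times the teacher's. ∎
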